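# Public Goods Provision in Directed Networks: Every Nash Equilibrium Is a Limit of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels of a directed network describe the specialized equilibria of its public goods game. We show that kernels of an associated random network describe all Nash equilibria. Replace each player by a community of $n^{1+o(1)}$ agents, and draw edges within communities and along the original edges with a fixed probability $p\in(0,1)$. A profile is a Nash equilibrium if and only if, for some choice of such community sizes, it is with high probability the rescaled limit of kernels of this random network. When the sizes are prescribed and $p$ is small, kernels still exist and approximate every regular equilibrium. We extend the correspondence to continuous directed graphons on $[0,1]$ that are positive on the diagonal. For small $p$, networks sampled from such a graphon have a kernel with high probability if the graphon is Hölder continuous with exponent above $1/2$. This can fail at exponent $1/2$.

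## 1 Introduction

When the benefits of a public good travel along directed links, some players may provide the good in full while the rest free-ride. Huang, Sun, Xu and Zhao (2025) show that such a specialized profile is an equilibrium exactly when the providers form a kernel of the network. Their theorem does not cover equilibria in which the burden is shared. In directed networks these may be the only equilibria: a directed triangle has no kernel, and in its unique equilibrium everyone supplies half of the desired amount.

This paper removes the restriction to specialized profiles. We read each node as a large community whose members are linked at random with a fixed probability $p$, both to one another and to the communities on which the node relies. Kernels of this random expansion have logarithmic size, and we record how their members are divided among the communities.

Our main result, Theorem 1, holds for every weighted digraph and every $p\in(0,1)$. As the communities grow at the common rate $n^{1+o(1)}$, the rescaled division of every kernel approaches the set of Nash equilibria of the original game. Conversely, every Nash equilibrium $\mathbf e$ arises in this way for suitable community sizes. With the desired level of the good normalized to one, it is then carried by $n^{\sum_i e_i+o(1)}$ kernels.

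We next take the community sizes as given. For small $p$, kernels exist and approximate every regular equilibrium (Theorem 2). For generic weights, the kernels of one random network therefore trace out the whole equilibrium set. Existence holds for all $p\in(0,1)$ if the original network is symmetric or has no odd directed cycle. It can fail for the triangle when $p$ is close to one.

Finally, Huang et al. (2025) ask how kernels should be extended to graphons. For continuous graphons on $[0,1]$ with a positive diagonal, we define kernel measures and show that they are exactly the limits of kernels (Theorem 3). Existence in the sampled network turns on smoothness. For small $p$, any Hölder exponent above $1/2$ guarantees a kernel with high probability, and exponent $1/2$ does not (Theorem 4).

Our work belongs to the literature on local public goods begun by Bramoullé and Kranton (2007), who relate specialized equilibria of undirected networks to maximal independent sets. López-Pintado (2013) studies directed networks, and Papadimitriou and Peng (2023) show that their equilibria are hard to compute. The fractional kernels of Aharoni and Holzman (1998) relax kernels through clique constraints and are a different object from the limits studied here. Parise and Ozdaglar (2023) develop graphon games, in which payoffs depend on a neighborhood average rather than on the presence of a single provider.

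On the probabilistic side, Fernandez de la Vega (1990) and Tomescu (1990) prove that dense homogeneous random digraphs have kernels. Wen et al. (2016) and Gao (2017) find existence thresholds in related dense models, and Marcus et al. (2026) compute moments of the number of kernels in sparse digraphs. All vertices are statistically alike in these papers. The closest inhomogeneous result is that of Doležal, Hladký and Máthé (2017), who determine the clique number of graphon samples. We borrow their device of describing a logarithmic-size set by its rescaled distribution of types. Kernels, unlike cliques, are not preserved under taking subsets, and they lead to a fixed-point problem instead of an optimization problem. Our Lemma 2 adapts the low-complexity idea of Chatterjee and Dembo (2016). Lemma 4 uses Maurey's sampling argument (Pisier, 1981), in the spirit of Carl, Kyrezi and Pajor (1999).

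Section 2 sets up the game and its random expansion. Section 3 treats finite networks, Section 4 treats graphons, and Section 5 closes with open questions. Proofs are in the appendices.

## 2 Model

The players are $N=\{1,\dots,m\}$. A network is a matrix $\mathbf G=(g_{ij})$ with $g_{ij}\ge0$ and $g_{ii}=0$. It has an edge $i\to j$ when $g_{ij}>0$, and it is *unweighted* if all entries are $0$ or $1$. In the game $\Gamma(\mathbf G)$, player $i$ chooses $e_i\ge0$ and receives
$$b\Big(e_i+\sum_j g_{ij}e_j\Big)-ce_i,$$
where $b$ is increasing, differentiable and strictly concave. We assume $b'(e^*)=c$ for some $e^*>0$ and choose units so that $e^*=1$. The Nash equilibria are the solutions of
$$e_i=f_i(\mathbf e):=\max\{0,\,1-(\mathbf{Ge})_i\},\qquad i\in N. \tag{1}$$
We write $|\mathbf e|=\sum_i|e_i|$ and measure distances in this norm.

A *kernel* of a digraph is a set of vertices with no edge inside it, such that every other vertex has an edge into it. Theorem 1 of Huang et al. (2025) states that, for unweighted $\mathbf G$, a profile in $\{0,1\}^m$ solves (1) if and only if its support is a kernel.

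Fix $p\in(0,1)$ and put
$$\beta=-\log(1-p),\qquad L=\log n,\qquad \ell=L/\beta .$$

**Definition 1 (Random Expansion).** Let $w=\mathbf I+\mathbf G$. The *expansion* $\mathbf D_n$ of $\mathbf G$ has disjoint communities $V_1,\dots,V_m$ of sizes $n_1,\dots,n_m$. For distinct $u\in V_i$ and $v\in V_j$, the edge $u\to v$ is present with probability
$$1-(1-p)^{w_{ij}}, \tag{2}$$
independently over ordered pairs. The sizes are *balanced* if $n_i=n^{1+o(1)}$ for every $i$. The *profile* of a set $S$ of agents is $\mu_S=(|S\cap V_i|/\ell)_{i\in N}$.

For unweighted $\mathbf G$, each edge inside a community or along an edge of $\mathbf G$ appears with probability $p$, and no other edges appear. The expansion is an unweighted digraph, so its kernels are the specialized equilibria of $\Gamma(\mathbf D_n)$.

Throughout, $\mathbf G$ and $p$ are fixed and $n\to\infty$. We write "whp" for "with probability tending to one".

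## 3 Characterization of Nash Equilibria

### 3.1 Nash Equilibria and Kernels

**Theorem 1 (Kernels and Nash Equilibria).** *Let $\mathbf G$ be any network and let $p\in(0,1)$.*

*(i) For all balanced sizes and every $\varepsilon>0$, whp the profile of every kernel of $\mathbf D_n$ is within $\varepsilon$ of a Nash equilibrium of $\Gamma(\mathbf G)$.*

*(ii) A profile $\mathbf e\ge0$ is a Nash equilibrium of $\Gamma(\mathbf G)$ if and only if there are balanced sizes for which, whp, $\mathbf D_n$ has a kernel with exactly $\lfloor e_i\ell\rfloor$ members in $V_i$ for every $i$. The sizes can then be chosen so that whp there are $n^{|\mathbf e|+o(1)}$ such kernels.*

The two conditions defining a kernel become the two halves of (1). Given a set with profile $\mathbf e$, a member of $V_i$ has no edge into it with probability about $n^{-(e_i+(\mathbf{Ge})_i)}$. Covering the whole community therefore requires $e_i+(\mathbf{Ge})_i\ge1$. If this inequality is strict, no member of the community is left uncovered, so none can be a provider and $e_i=0$. The harder part of the theorem is that kernels with the required profile exist.

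The theorem of Huang et al. (2025) is the counterpart of part (ii) at $p=1$. There the communities are cliques, and a kernel of the expansion picks one agent from each community in a kernel of the unweighted network $\mathbf G$. For $p<1$, a community that receives nothing from outside needs about $\ell$ providers, which leaves room for partial contributions.

**Example 1.** The directed triangle has no kernel, and its only equilibrium is $(\frac12,\frac12,\frac12)$. For suitable sizes, its expansion has $n^{3/2+o(1)}$ kernels with $\lfloor\ell/2\rfloor$ providers in each community.

**Example 2.** The choice of sizes in part (ii) matters. For two mutually linked players, every $(t,1-t)$ with $t\in[0,1]$ is an equilibrium. With equal sizes the expansion is homogeneous, and by (5) below it has at most $e^{\beta k}$ kernels of size $k$ in expectation. Only a fraction $2^{-k+o(k)}$ of the $k$-sets have all but $o(k)$ members in $V_1$. So for $p<1/2$, equal sizes do not produce the equilibrium $(1,0)$.

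### 3.2 Prescribed Community Sizes

We now ask which equilibria appear for all balanced sizes. Regard $\mathbf f$ in (1) as a map on $\mathbb R^m$. The first notion below follows Fort (1950).

**Definition 2.** An equilibrium $\mathbf e$ is *essential* if, whenever continuous maps $\mathbf f^n:\mathbb R^m\to\mathbb R^m$ converge locally uniformly to $\mathbf f$, they have fixed points for large $n$ that converge to $\mathbf e$. It is *regular* if $(\mathbf{Ge})_i>1$ whenever $e_i=0$, and the principal submatrix of $\mathbf I+\mathbf G$ on the support of $\mathbf e$ is nonsingular.

**Theorem 2 (Prescribed Sizes).** *For every network $\mathbf G$ there are $p_0,C>0$ such that the following hold for each fixed $p\in(0,p_0]$ and all balanced sizes.*

*(i) Whp $\mathbf D_n$ has a kernel.*

*(ii) Let $\mathbf e$ be an essential equilibrium, for instance a regular one, and let $\varepsilon>0$. Whp the number of kernels with profile within $\varepsilon$ of $\mathbf e$ is positive and lies between $n^{|\mathbf e|-Cp}$ and $n^{|\mathbf e|+2\varepsilon}$.*

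Total contribution thus determines, up to $O(p)$, the exponent of the number of kernels that support an equilibrium.

**Corollary 1.** *Fix a digraph. For Lebesgue-almost every choice of positive weights on its edges, the following hold for all sufficiently small fixed $p$ and all balanced sizes.*

*(i) The set of kernel profiles of $\mathbf D_n$ converges in probability, in Hausdorff distance, to the set of Nash equilibria of $\Gamma(\mathbf G)$.*

*(ii) The profile of a uniformly chosen kernel approaches, in probability, the set of equilibria with the largest total contribution.*

### 3.3 Odd Cycles

The restriction to small $p$ has a simple source. Providers come in whole numbers, and one more provider multiplies the number of uncovered agents in her community by $1-p$. When $p$ is large, this step may be too coarse to balance the communities against one another. Two classes of networks avoid the problem.

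**Proposition 1.** *Suppose that $\mathbf G$ is symmetric or has no odd directed cycle. Then for every $p\in(0,1)$ and all balanced sizes, whp $\mathbf D_n$ has a kernel.*

The case $m=1$ is the theorem of Fernandez de la Vega (1990). The second hypothesis is that of Richardson (1946), imposed here only on $\mathbf G$, since the expansion itself has many odd cycles.

**Proposition 2.** *Let $\mathbf G$ be the unweighted directed triangle, let $n_1=n_2=n_3=n$, and let $1-e^{-13}\le p<1$. The probability that $\mathbf D_n$ has a kernel has lower limit $0$ and upper limit $1$.*

Hence Theorem 2(i) does not extend to all $p$. The proof shows that the parity obstruction of the triangle survives in the expansion.

## 4 Kernels in Graphons

Let $X=[0,1]$. By a *graphon* we mean a continuous function $w:X^2\to[0,\infty)$ with $w(x,x)>0$ for all $x$. Symmetry is not required.

A *population* is a sequence of finite sets $V=V^n$ of agents with types $t_u\in X$. It is *balanced* if every nonempty open subset of $X$ contains the types of $n^{1+o(1)}$ agents. Taking $n$ independent uniform types gives a balanced population almost surely.

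The network $\mathbf D_n$ is drawn as in (2), with $w(t_u,t_v)$ in place of $w_{ij}$. The profile of $S$ is the measure $\mu_S=\ell^{-1}\sum_{u\in S}\delta_{t_u}$, and measures carry the weak topology. We write $w\mu(x)=\int w(x,y)\,d\mu(y)$.

**Definition 3 (Kernel Measure).** A finite measure $\mu\ge0$ on $X$ is a *kernel measure* of $w$ if $w\mu\ge1$ on $X$ and $w\mu=1$ on the support of $\mu$.

Every type receives at least the desired amount, and only types that receive exactly this amount contribute. If $X$ is replaced by $N$ and $w=\mathbf I+\mathbf G$, the definition reduces to (1).

**Theorem 3 (Kernels and Kernel Measures).** *Let $w$ be a graphon and let $p\in(0,1)$.*

*(i) For every balanced population and every open set $\mathcal U$ containing all kernel measures, whp all kernels of $\mathbf D_n$ have profiles in $\mathcal U$.*

*(ii) A measure $\mu$ is a kernel measure if and only if, for some balanced population, every neighborhood of $\mu$ whp contains the profile of a kernel.*

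Call $w$ *$\alpha$-Hölder* if $|w(x,y)-w(x',y')|\le H(|x-x'|^\alpha+|y-y'|^\alpha)$ for some constant $H$.

**Theorem 4 (Smoothness Threshold).**

*(i) If the graphon $w$ is $\alpha$-Hölder with $\alpha>1/2$, there is $p_0>0$ such that, for each fixed $p\in(0,p_0]$ and every balanced population, whp $\mathbf D_n$ has a kernel.*

*(ii) There is $p_1>0$ with the following property. For every $\varepsilon>0$ there is a $\frac12$-Hölder graphon with $|w-1|\le\varepsilon$ such that, for each fixed $p\in(0,p_1]$ and $n$ independent uniform types, whp $\mathbf D_n$ has no kernel.*

The existence of specialized equilibria in homogeneous random networks is therefore fragile. An arbitrarily small uniform perturbation of the edge probabilities can remove all of them. The perturbation we use is antisymmetric. It leaves unchanged the probability that a set is independent, but it makes the coverage offered by the set uneven across types.

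## 5 Discussion and Conclusion

Kernels account for all equilibria of the public goods game once nodes are read as communities. A partial contribution corresponds to a community in which fewer agents specialize, because neighboring communities cover part of its needs. The same reading yields a notion of kernel for weighted networks and for continuous graphons.

Several questions remain. Our results concern fixed $p$, and we have not treated networks whose density vanishes with $n$. Theorem 4 is stated for one-dimensional types, and the threshold should depend on the dimension. Propositions 1 and 2 also leave open exactly which networks have expansions with kernels for every $p$.

## Appendix A. Preliminary Lemmas

### A.1 Notation and Basic Formulas

We treat networks and graphons together. Let $X\subseteq[0,1]$ be compact and nonempty, let $w\ge0$ be continuous on $X^2$, and let the population be balanced. Put $w_0=\min_x w(x,x)$, which we assume positive, and $w_1=\max w$. A network is the case of finite $X$, where $w$ is automatically Lipschitz.

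By equicontinuity, $\mu_n\to\mu$ implies $w\mu_n\to w\mu$ uniformly. Put $\kappa(\mu)=\int w(x,x)\,d\mu$, so that $\kappa(\mathbf e)=|\mathbf e|$ for networks. For $S\subseteq V$ define
$$h_u(S)=\beta\sum_{v\in S}w(t_u,t_v)=L\,w\mu_S(t_u),\qquad y_u(S)=e^{-h_u(S)},$$
$$\tau(S)=\beta\sum_{u\in S}w(t_u,t_u)=L\,\kappa(\mu_S).$$
Let $P(S)$ be the probability that $S$ is a kernel, and let $P(S,T)$ be the probability that both $S$ and $T$ are kernels.

Give each agent $u$ an auxiliary loop, independently, with probability $1-e^{-\beta w(t_u,t_u)}$. Then $y_u(S)$ is the probability that $u$ has no edge into $S$, counting loops. The set of agents with no such edge equals $S$ exactly when $S$ is a kernel and carries no loop. Hence
$$P(S)=e^{\tau(S)}\prod_{u\in S}y_u(S)\prod_{u\notin S}(1-y_u(S)). \tag{3}$$
In the same way, with $\sigma_u=(\mathbf 1_{u\in S},\mathbf 1_{u\in T})$,
$$P(S,T)=e^{\tau(S\cup T)}\prod_u\pi_u(\sigma_u). \tag{4}$$
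Here $\pi_u$ is the probability law on $\{0,1\}^2$ with
$$\pi_u(1,1)=y_u(S\cup T),\quad \pi_u(1,0)=y_u(S)-y_u(S\cup T),\quad \pi_u(0,1)=y_u(T)-y_u(S\cup T).$$

Suppose that $n_x$ agents have type $x$. By (3), the expected number of kernels with $k_x$ members of each type $x$ is $\prod_xA_x$, where
$$A_x=e^{\beta w(x,x)k_x}\,\mathbb P\big(\mathrm{Bin}(n_x,e^{-h_x})=k_x\big),\qquad h_x=\beta\sum_yw(x,y)k_y. \tag{5}$$

Let $O=S\cap T$, so that $y_u(S\cup T)=y_u(S)y_u(T)e^{h_u(O)}$. Let $\rho_u$ be $\pi_u(\sigma_u)$ divided by the product of the two corresponding marginal probabilities. Then $P(S,T)\le P(S)P(T)\prod_u\rho_u$. Provided $y_u(S),y_u(T)\le1/4$, we have
$$\rho_u\le\begin{cases}e^{h_u(O)},&u\in O,\\ 1,&u\in S\triangle T,\\ 1+2y_u(S)y_u(T)e^{h_u(O)},&u\notin S\cup T.\end{cases} \tag{6}$$

Put $r=\ell/(4w_1)$. If $|O|\le r$, then $e^{h_u(O)}\le n^{1/4}$. If moreover all $y_u(S)$ and $y_u(T)$ are at most $n^{-1+o(1)}$, the third case of (6) contributes a factor $1+o(1)$ in total, and so
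$$P(S,T)\le2n^{|O|/4}P(S)P(T). \tag{7}$$
For disjoint sets, $P(S,T)=P(S)P(T)$, because the two events depend on different edges.

Finally, partition $X$ into $J$ Borel sets such that $w(x,y)\ge w_0/2$ whenever $x$ and $y$ lie in the same part. Put $B=3J/w_0$, which depends only on $w$.

### A.2 Limits of Kernels

**Lemma 1.** *Let $\mathcal U$ be an open set containing all kernel measures. Whp every kernel $S$ has $\mu_S\in\mathcal U$.*

*Proof.* The expected number of independent $k$-sets within one part is at most $|V|^ke^{-\beta w_0k(k-1)/2}$. This tends to zero for $k=\lceil3\ell/w_0\rceil$. So we need only consider the $e^{O(L^2)}$ sets with $|S|\le B\ell$. Fix $\varepsilon>0$.

Suppose $w\mu_S(x)\le1-2\varepsilon$ for some $x$. By equicontinuity, $w\mu_S\le1-\varepsilon$ on a member of a fixed finite open cover of $X$. That member contains $n^{1-o(1)}$ agents, so $P(S)\le\exp(-n^{\varepsilon-o(1)})$. Whp no such $S$ is a kernel.

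Suppose instead that $\int(w\mu_S-1)\,d\mu_S\ge\varepsilon$. Then $S$ is independent with probability
$$\exp\Big(\tau(S)-\sum_{u\in S}h_u(S)\Big)\le\exp\big(O(L)-L|S|-\varepsilon L\ell\big).$$
There are at most $e^{Lk+o(L^2)}$ sets of size $k\le B\ell$, so whp no such $S$ is a kernel either.

Thus whp all kernel profiles lie in the compact set
$$\Big\{\mu:\ \mu(X)\le B,\ \ w\mu\ge1-2\varepsilon,\ \ \int(w\mu-1)\,d\mu\le\varepsilon\Big\}.$$
As $\varepsilon\downarrow0$, these sets decrease to a set of kernel measures. Hence they lie in $\mathcal U$ for small $\varepsilon$. ∎

### A.3 A Criterion for Existence

We use the following covering condition.

**(C)** For every constant $B'$ there is $\eta=\eta_n\to0$ such that the sets of size at most $B'\ell$ can be split into $n^{o(1)}$ classes, with $\max_u|h_u(S)-h_u(S')|\le\eta$ for $S,S'$ in the same class.

Condition (C) holds if the population has at most $\sqrt L$ distinct types, since we can classify sets by their numbers of members of each type.

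**Lemma 2.** *Assume (C), and let all sums run over sets of size at most $B'\ell$. Uniformly in $O\subseteq V$ and $\bar y\in(0,1]$,*
$$\text{(a)}\ \sum_{S\supseteq O,\ \max_uy_u(S)\le\bar y}e^{-\tau(S)}P(S)\le n^{o(1)}\bar y^{|O|},\qquad \text{(b)}\ \sum_{S,T}e^{-\tau(S\cup T)}P(S,T)\le n^{o(1)}.$$

*Proof.* (a) Consider the terms from one class. Choose one of them, $S_0$, and put $z_u=e^{-\eta}y_u(S_0)\le\bar y$. Every $S$ in the class has $z_u\le y_u(S)\le e^{2\eta}z_u$. By (3),
$$e^{-\tau(S)}P(S)\le e^{2\eta B'\ell}\prod_{u\in S}z_u\prod_{u\notin S}(1-z_u).$$
Summing over $S\supseteq O$ gives at most $n^{o(1)}\bar y^{|O|}$, and there are $n^{o(1)}$ classes.

(b) Apply (C) with $2B'$, and group the pairs by the classes of $S$, $T$ and $S\cup T$. In one group, choose a reference pair with laws $\pi_u^0$, and put $z_u=1-\pi^0_u(0,0)$. Each of the three $y$-values of the reference pair is at most $z_u$. The $y$-values of any other pair in the group therefore differ from them by at most $2\eta z_u$. Hence
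$$\pi_u(\sigma)\le\pi_u^0(\sigma)+4\eta z_u\quad\text{for }\sigma\ne(0,0),\qquad \pi_u(0,0)\le1-(1-6\eta)z_u .$$
Let $\omega=(1+12\eta)/(1-6\eta)$. Dividing the first three upper bounds by $\omega$ and keeping the fourth gives a probability law $\tilde\pi_u$, which is common to the group. By (4),
$$e^{-\tau(S\cup T)}P(S,T)\le\omega^{2B'\ell}\prod_u\tilde\pi_u(\sigma_u).$$
Distinct pairs have distinct vectors $(\sigma_u)$, so the sum over the group is at most $\omega^{2B'\ell}=n^{o(1)}$. There are $n^{o(1)}$ groups. ∎

**Lemma 3.** *Assume (C). Let $\mu$ be a kernel measure, and let $\mathcal S_n$ be families of sets such that $\mu_S\to\mu$ uniformly over $S\in\mathcal S_n$. Let $Z$ count the kernels in $\mathcal S_n$. Suppose that $\mathbb EZ\ge n^{\kappa(\mu)-\theta}$ for large $n$, where $\theta$ is a constant with $\theta<\theta_0:=w_0/(8w_1)$. Then $Z/\mathbb EZ\to1$ in probability.*

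*Proof.* Write $\kappa=\kappa(\mu)$. Uniformly over $\mathcal S_n$ we have $|S|=O(L)$, $\tau(S)=(\kappa+o(1))L$ and $y_u(S)\le n^{-1+o(1)}$. We split $\mathbb EZ^2$ according to $j=|S\cap T|$.

Pairs with $j=0$ contribute at most $(\mathbb EZ)^2$.

For $1\le j\le r$, fix $S$ and choose $O\subseteq S$ in at most $|S|^j$ ways. By (7) and Lemma 2(a), these pairs contribute at most
$$\mathbb EZ\sum_{j\ge1}2\,(O(L))^j\,n^{j/4}\,n^{\kappa+o(1)}\,n^{-(1-o(1))j}=\mathbb EZ\cdot n^{\kappa-3/4+o(1)}=o\big((\mathbb EZ)^2\big).$$

For $j>r$ we have
$$\tau(S\cup T)\le\tau(S)+\tau(T)-\beta w_0r=(2\kappa-2\theta_0+o(1))L.$$
By Lemma 2(b), these pairs contribute at most $n^{2\kappa-2\theta_0+o(1)}=o((\mathbb EZ)^2)$.

Chebyshev's inequality completes the proof. ∎

### A.4 Hölder Graphons

In this subsection $w$ is $\alpha$-Hölder with constant $H$, where $\frac12<\alpha\le1$. Choose $\gamma<1$ with $\gamma(\alpha+\frac12)>1$, and put $M=\lceil L^\gamma\rceil$. Then
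$$M\log L=o(L),\qquad LM^{-\alpha-1/2}\log L=o(1),\qquad LM^{-2\alpha}=o(1).$$
Divide $[0,1]$ into $M$ intervals of length $1/M$. Their nonempty intersections with $X$ are called *cells*.

**Lemma 4.** *Condition (C) holds.*

*Proof.* Choose a point in each cell, and let $\hat x$ be the point chosen in the cell of $x$. Put $\Delta_x=w(\cdot,x)-w(\cdot,\hat x)$, so that $\|\Delta_x\|_\infty\le HM^{-\alpha}$. Let $Y\subseteq X$ have $O(L^4)$ points and be $L^{-4}$-dense in every cell.

Consider a set with types $x_1,\dots,x_k$, where $1\le k\le B'\ell$. Moving each $x_j$ to a nearby point of $Y$ changes $\sum_jw(\cdot,x_j)$ by $o(1)$ uniformly. So assume that all $x_j\in Y$.

Draw $x'_1,\dots,x'_M$ independently and uniformly from this list. By Hoeffding's inequality, at any given point the functions $\frac kM\sum_l\Delta_{x'_l}$ and $\sum_j\Delta_{x_j}$ differ by more than $kHM^{-\alpha-1/2}\log L$ with probability at most $2e^{-(\log L)^2/2}$. Some draw therefore has error $o(1)$ at all points of $Y$. Both functions are $\alpha$-Hölder with constant $2kH$, so the error is $o(1)$ on all of $X$.

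Thus $\sum_jw(\cdot,x_j)$ is uniformly within $o(1)$ of
$$\sum_jw(\cdot,\hat x_j)+\frac kM\sum_l\Delta_{x'_l}.$$
There are at most $(B'\ell+1)^M|Y|^M=n^{o(1)}$ functions of this form, and we classify sets by them. ∎

By Brouwer's theorem, there is $\xi\in(0,1]^V$ with
$$\xi_u=\exp\Big(-\beta\sum_vw(t_u,t_v)\xi_v\Big),\qquad u\in V. \tag{8}$$
Given any solution, put $\nu_n=\ell^{-1}\sum_u\xi_u\delta_{t_u}$, so that $\xi_u=n^{-w\nu_n(t_u)}$. The total $\Xi$ of $\xi_u$ over one of the $J$ parts from Section A.1 satisfies $\Xi\le|V|e^{-\beta w_0\Xi/2}$. Hence $\Xi\le3\ell/w_0$ and $\nu_n(X)\le B$ for large $n$.

**Lemma 5.** *There are $p_0,C>0$, depending only on $w$, with the following property for $p\le p_0$. Suppose $\nu_n\to\mu$ along a subsequence. Then $\mu$ is a kernel measure. Along that subsequence, every neighborhood of $\mu$ whp contains the profiles of at least $n^{\kappa(\mu)-Cp}>1$ kernels.*

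*Proof.* If $w\mu<1$ somewhere, then $\xi_u\ge n^{-1+\varepsilon}$ on a nonempty open set, for some $\varepsilon>0$. This contradicts $\nu_n(X)\le B$. For each $\varepsilon>0$, the open set $\{w\mu>1+\varepsilon\}$ has $\nu_n$-mass tending to zero, so it is $\mu$-null. Thus $\mu$ is a kernel measure. In particular, $\max_u\xi_u\le n^{-1+o(1)}$ and $\Lambda:=\sum_u\xi_u=\Theta(L)$.

We construct a family satisfying Lemma 3 by stratified sampling. Assume $p\le1/2$, so that $\beta\le2p\le1$.

*Step 1: the sample.* Order the agents by type and assign them consecutive intervals of lengths $\xi_u$ in $[0,\Lambda)$. Let $t(s)$ be the type of the agent at position $s$, and put $k=\lfloor\Lambda\rfloor$.

For $1\le j\le k$, call $[j-1,j)$ *mixed* if its types meet more than one cell. Partition $[0,k)$ into *blocks*. Each mixed interval is a block, and so is each maximal run of unmixed unit intervals belonging to the same cell. Since $t$ is monotone, there are at most $M$ mixed intervals and at most $2M$ blocks.

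Independently for each $j$, draw a uniform position in the block containing $[j-1,j)$. Let $\zeta_j$ be its type, and let $S$ be the set of agents drawn. The $k$ agents are distinct with probability at least $1-k^2\max_u\xi_u=1-o(1)$. Whenever they are distinct, $\mu_S$ is obtained from $\nu_n$ by moving all but $O(M/\ell)$ of the mass a distance at most $1/M$. Thus $\mu_S\to\mu$ uniformly over these outcomes.

If the blocks have lengths $l_b$, a given $k$-set $S$ is drawn with probability at most
$$\prod_b\frac{l_b!}{l_b^{\,l_b}}\prod_{u\in S}\xi_u\le(e\sqrt k)^{2M}e^{-k}\prod_{u\in S}\xi_u=n^{o(1)}e^{-\Lambda}\prod_{u\in S}\xi_u. \tag{9}$$

Let $d_j$ be the diameter of the set of types in the block of draw $j$. The $d_j$ of the mixed intervals sum to at most $1$, and all others are at most $1/M$. So for large $n$,
$$\sum_jd_j^{2\alpha}\le1+kM^{-2\alpha}\le2.$$

*Step 2: the probability of being a kernel.* Define
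$$\phi(x)=\beta\sum_jw(x,\zeta_j)-\beta\int_0^\Lambda w(x,t(s))\,ds .$$
For distinct draws, (8) gives $y_u(S)=\xi_ue^{-\phi(t_u)}$. Also $\sum_uy_u(S)^2=o(1)$, because $\mu_S\to\mu$. Put $\psi(z)=e^{-z}-1+z\ge0$. Using $\log(1-y)\ge-y-y^2$ in (3), we obtain
$$P(S)\ge e^{\tau(S)-\Lambda-R_1-R_2-o(1)}\prod_{u\in S}\xi_u, \tag{10}$$
where
$$R_1=\sum_u\xi_u\psi(\phi(t_u)),\qquad R_2=\sum_j\phi(\zeta_j)-\int_0^\Lambda\phi(t(s))\,ds .$$

*Step 3: the error terms.* Write $\phi=\sum_j\phi_j-a$, where
$$\phi_j(x)=\beta\big(w(x,\zeta_j)-\mathbb Ew(x,\zeta_j)\big),\qquad a(x)=\beta\int_k^\Lambda w(x,t(s))\,ds\in[0,\beta w_1].$$
For fixed $x$, the variables $\phi_j(x)$ are independent and centered, with ranges at most $\beta Hd_j^\alpha$. Hoeffding's lemma gives
$$\mathbb E\psi(\phi(x))\le e^{a(x)+\beta^2H^2/4}-1-a(x)\le C_1\beta^2,$$
with $C_1$ depending only on $w$. Hence $\mathbb ER_1\le C_1\beta^2\Lambda\le C_1B\beta L$.

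Let $\zeta_j'$ be an independent copy of $\zeta_j$, and let $\mathbb E'$ average over it. Then
$$R_2=\sum_j\mathbb E'\big[\phi(\zeta_j)-\phi(\zeta'_j)\big]-\int_k^\Lambda\phi(t(s))\,ds .$$
The last term has expected absolute value $O(1)$. Given $\zeta_j$ and $\zeta'_j$, the differences $\phi_i(\zeta_j)-\phi_i(\zeta'_j)$ with $i\ne j$ are independent, centered and bounded by $2\beta H\min(d_i,d_j)^\alpha$. Bounding the terms $\phi_j$ and $a$ directly, we get
$$\mathbb E|\phi(\zeta_j)-\phi(\zeta_j')|\le2\beta H\Big(\sum_i\min(d_i,d_j)^{2\alpha}\Big)^{1/2}+3\beta Hd_j^\alpha .$$
This is $O(1)$ for the at most $M$ mixed indices. For the others it is $O(\sqrt k\,M^{-\alpha})=o(1)$. So $\mathbb E|R_2|=o(L)$.

*Step 4: conclusion.* By Markov's inequality, with probability at least $1/3$ the draws are distinct, $R_1\le2C_1B\beta L$ and $R_2\le\beta L$. Let $\mathcal S_n$ be the family of sets obtained on this event. Comparing (9) with (10) and summing over $\mathcal S_n$ gives
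$$\mathbb EZ\ge n^{\kappa(\mu)-(2C_1B+1)\beta-o(1)} .$$
Put $C=4C_1B+4$ and $p_0=\min\{1/2,\ \theta_0/(2C)\}$. Lemmas 3 and 4 apply with $\theta=Cp$, and whp $Z\ge\mathbb EZ/2\ge n^{\kappa(\mu)-Cp}$. The exponent is positive, since $w\mu\ge1$ implies $\kappa(\mu)\ge w_0/w_1>Cp$. ∎

## Appendix B. Proofs in Section 3

### B.1 The Proof of Theorem 1

We work with general $X$, so that the argument also proves Theorem 3. Part (i) is Lemma 1. The set of kernel measures is closed, so Lemma 1 also gives the "if" direction of part (ii).

For the other direction, let $\mu$ be a kernel measure. Choose sets $X_n\subseteq X$ with at most $\sqrt L$ points that eventually meet every nonempty open set. Choose them together with integers $k_x\ge0$, $x\in X_n$, that vanish outside the support of $\mu$ and satisfy $\ell^{-1}\sum_xk_x\delta_x\to\mu$. To do so, move the mass of $\mu$ to increasingly dense finite subsets of its support and round down. For a network, take $X_n=N$ and $k_i=\lfloor e_i\ell\rfloor$.

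With $h_x$ as in (5), we have $h_x\ge(1-o(1))L$ uniformly, and $h_x=(1+o(1))L$ uniformly over $x$ with $k_x\ge1$. Give type $x\in X_n$ the size
$$n_x=\begin{cases}\lceil k_xe^{h_x}\rceil,&k_x\ge1,\\ \lceil\min\{n,e^{h_x}\}\rceil,&k_x=0.\end{cases}$$
This population is balanced and satisfies (C).

If $k_x\ge1$, the binomial variable in (5) has mean $k_x+o(1)$. If $k_x=0$, its mean is at most $1+o(1)$. By Stirling's formula, each binomial probability in (5) is therefore $\Omega(L^{-1/2})$. The expected number of kernels with counts $(k_x)$ is then $n^{\kappa(\mu)+o(1)}$. By Lemma 3, their number is asymptotic in probability to this expectation. ∎

### B.2 The Proof of Theorem 2

Take $p_0$ and $C$ from Lemma 5. The measures $\nu_n$ are bounded, so every subsequence has a further subsequence along which they converge. Along it, a kernel exists whp by Lemma 5. This proves (i).

For (ii), let $\varphi_n:\mathbb R\to(0,\infty)$ be the inverse of $s\mapsto s+(\log s)/L$. Then $\varphi_n(s)\to\max\{0,s\}$ locally uniformly. Define
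$$f_i^n(\mathbf z)=\varphi_n\Big(\frac{\log(n_i/\ell)}{L}-(\mathbf{Gz})_i\Big).$$
The sizes are balanced, so $\mathbf f^n\to\mathbf f$ locally uniformly. If $\mathbf e$ is essential, these maps have fixed points $\mathbf z^n\to\mathbf e$.

The fixed-point equation reads $z_i=(n_i/\ell)\,n^{-z_i-(\mathbf{Gz})_i}$. Thus $\xi_u=\ell z^n_i/n_i$ for $u\in V_i$ solves (8), with $\nu_n=\mathbf z^n$. Lemma 5 gives the lower bound.

Sets with profile within $\varepsilon$ of $\mathbf e$ have $\tau(S)\le(|\mathbf e|+\varepsilon)L$. Lemma 2(a) with $O=\emptyset$ and $\bar y=1$, together with Markov's inequality, gives the upper bound.

It remains to check that a regular equilibrium is essential. Near $\mathbf e$ we have $\mathbf f(\mathbf z)=\mathbf e+\mathbf A(\mathbf z-\mathbf e)$, where $\mathbf A$ agrees with $-\mathbf G$ on the rows in the support of $\mathbf e$ and vanishes on the other rows. Regularity makes $\mathbf I-\mathbf A$ invertible. For any small closed ball around $\mathbf e$ and large $n$, the map
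$$\mathbf z\mapsto\mathbf e+(\mathbf I-\mathbf A)^{-1}\big(\mathbf f^n(\mathbf z)-\mathbf f(\mathbf z)\big)$$
sends the ball into itself. It has a fixed point by Brouwer's theorem, and that point is fixed by $\mathbf f^n$. ∎

### B.3 The Proof of Corollary 1

For nonempty $K\subseteq N$ and $i\notin K$, consider
$$\det(\mathbf I+\mathbf G_{KK})\qquad\text{and}\qquad 1-\mathbf G_{iK}(\mathbf I+\mathbf G_{KK})^{-1}\mathbf 1 .$$
These are rational functions of the edge weights, and they equal $1$ when all weights vanish. They are therefore nonzero almost everywhere. For such weights, every equilibrium is regular and is determined by its support, so there are finitely many.

Part (i) now follows from Theorems 1(i) and 2(ii). For part (ii), if total contribution is not the same at all equilibria, take $p$ and $\varepsilon$ so small that $Cp+2\varepsilon$ is less than the gap between its two largest values. Then compare the bounds in Theorem 2(ii). ∎

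### B.4 The Proof of Proposition 1

*Choice of counts.* We first find $\mathbf k\in\mathbb Z_{\ge0}^m$ such that each $k_i$ maximizes
$$j\log n_i-\beta\binom j2-\log j!-\beta j(\mathbf{Gk})_i$$
over integers $j\ge0$. If $\mathbf G$ is symmetric, take a maximizer of
$$\sum_i\Big[k_i\log n_i-\beta\binom{k_i}2-\log k_i!\Big]-\frac\beta2\mathbf k^{\top}\mathbf{Gk}.$$

Suppose instead that $\mathbf G$ has no odd directed cycle, so that each strong component is bipartite. The smallest maximizer $j$ is bounded and nonincreasing in $(\mathbf{Gk})_i$. Treat the components in order, each after all those to which it points. Within a component, the composition of the responses of the two sides is an increasing map on a finite lattice. It has a fixed point by Tarski's theorem, which gives the required counts.

Put $y_i=e^{-h_i}$ and $\lambda_i=n_iy_i$, with $h_i$ as in (5). Comparing $k_i$ with $k_i\pm1$ gives
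$$(1-p)k_i\le\lambda_i\le k_i+1 .$$
It follows that $k_i=O(L)$ and $y_i\le n^{-1+o(1)}$.

*First moment.* Let $Z$ count the kernels with counts $\mathbf k$. By (5), $\mathbb EZ=\prod_iA_i$ with
$$A_i=(1+o(1))\,e^{\beta k_i-\lambda_i}\lambda_i^{k_i}/k_i! .$$
For $k_i\ge1$ and $s=\lambda_i/k_i\in[1-p,\,1+1/k_i]$, we have $\beta+1+\log s-s\ge p-1/k_i$. Stirling's formula therefore gives $A_i\ge n^{-o(1)}e^{pk_i}$. This bound also holds when $k_i=0$.

*Second moment.* Consider the pairs with $|S\cap T\cap V_i|=o_i$ for all $i$. By (4), their contribution to $\mathbb EZ^2$ is a product $\prod_iA_i'$. Here $A_i'$ is $e^{\beta(2k_i-o_i)}$ times the probability that $n_i$ independent labels with law $\pi_u$, $u\in V_i$, include exactly $o_i$ labels $(1,1)$ and $k_i-o_i$ each of $(1,0)$ and $(0,1)$. We claim that
$$A'_i/A_i^2\le n^{o(1)}e^{-po_i}.$$

If $k_i-o_i\le\sqrt L$, retain only the requirement that $k_i$ labels have first coordinate $1$. This gives $A_i'\le e^{\beta\sqrt L}A_i$, and the claim follows from the lower bound on $A_i$.

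Otherwise, for $u\in V_i$ put $\varepsilon_i=y_ie^{h_u(S\cap T)}=e^{-h_u(S\setminus T)}\le e^{-\beta\sqrt L}$. The fraction of pairs of $k_i$-subsets of $V_i$ with overlap $o_i$ is at most $(k_i^2/n_i)^{o_i}$, and $k_i/n_i\le y_i/(1-p)$. By (6),
$$\frac{A_i'}{A_i^2}\le\Big(\frac{k_i\varepsilon_i}{1-p}\Big)^{o_i}e^{2\lambda_i\varepsilon_i}\le2e^{-po_i}$$
for large $n$. This proves the claim.

There are $L^{O(1)}$ overlap vectors, so pairs with $|S\cap T|>r$ contribute at most $n^{o(1)}e^{-pr}(\mathbb EZ)^2=o((\mathbb EZ)^2)$. For the remaining pairs, note that $P(S)$ is the same for all sets with counts $\mathbf k$. The fraction of pairs with overlap $j$ is at most $(|\mathbf k|^2/\min_in_i)^j$. By (7), overlaps $1\le j\le r$ also contribute $o((\mathbb EZ)^2)$. Disjoint pairs contribute at most $(\mathbb EZ)^2$. Chebyshev's inequality gives $Z>0$ whp. ∎

### B.5 The Proof of Proposition 2

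Here $\beta\ge13$, and the unique equilibrium is $(\frac12,\frac12,\frac12)$. For even $s\to\infty$, take $n=\lceil(s/2)e^{\beta s}\rceil$ and $k_i=s/2$. This is the construction of Section B.1, so a kernel exists whp.

For odd $s\to\infty$, take $n=\lceil\beta se^{\beta(s-1)}\rceil$. By Lemma 1, it suffices to consider the $O(s^3)$ count vectors with $k_i=(1+o(1))s/2$. Put $j_i=k_i+k_{i+1}-s$, with indices modulo $3$. The sum of the $j_i$ is odd, so some $j_i$ is nonzero.

The binomial variable in (5) has mean $\lambda_i$ with $\lambda_i/k_i=a_ie^{-\beta(j_i+1)}$, where $a_i=2\beta+o(1)$. The Chernoff bound $\mathbb P(\mathrm{Bin}=k)\le e^{-\lambda}(e\lambda/k)^k$ gives
$$\frac{\log A_i}{k_i}\le1+\log a_i-\beta j_i-a_ie^{-\beta(j_i+1)} .$$
If $j_i=0$, the right side is at most $1+\log2\beta+o(1)$. If $j_i\ne0$, it is at most $1+\log 2\beta-\beta+o(1)$. For negative $j_i$ this uses $2e^{\beta(|j_i|-1)}\ge|j_i|+1$.

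The expected number of kernels with these counts is therefore at most
$$O(s^3)\exp\Big(\frac s2\big[3(1+\log2\beta)-\beta+o(1)\big]\Big).$$
This tends to zero, since $3(1+\log2\beta)<\beta$ for $\beta\ge13$. ∎

## Appendix C. Proofs in Section 4

### C.1 The Proofs of Theorem 3 and Theorem 4(i)

Section B.1 proves Theorem 3. The first paragraph of Section B.2 uses only Lemma 5, so it also proves Theorem 4(i). ∎

### C.2 The Proof of Theorem 4(ii)

*Step 1: a random graphon.* Let $M$ now range over powers of two. For $1\le a\le M$, let $\chi_{M,a}(x)$ equal $\sin(2\pi Mx)$ on $[(a-1)/M,a/M]$ and zero elsewhere. Let $(\epsilon^M_{ab})$ be antisymmetric matrices whose entries above the diagonal are independent uniform signs. Put
$$w(x,y)=1+Q\sum_{M\ge M_0}M^{-1/2}\sum_{a,b}\epsilon^M_{ab}\,\chi_{M,a}(x)\chi_{M,b}(y).$$
The absolute constant $Q$ is chosen in Step 3. We then take $M_0$ so large that $|w-1|\le\min\{\varepsilon,1/2\}$.

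The inner double sum is bounded by $1$ and is $2\pi M$-Lipschitz in each variable. Since $\sum_MM^{-1/2}\min\{1,Md\}=O(\sqrt d)$, the graphon is $\frac12$-Hölder for every choice of signs. Moreover,
$$w(x,y)+w(y,x)=2,\qquad\int_0^1w(x,y)\,dx=1 .$$

*Step 2: coverage is uneven.* For independent uniform types $\zeta_1,\dots,\zeta_k$, put $F(x)=\sum_j(w(x,\zeta_j)-1)$. We claim that there is an absolute constant $c_0\in(0,1]$ such that, for large $M$ and $M\le k\le M^2$,
$$\mathbb P\big(\|F\|_1<c_0Q\sqrt{k/M}\big)\le e^{-2c_0M}, \tag{11}$$
where the probability is over both signs and types.

Let $z_b=\sum_j\chi_{M,b}(\zeta_j)$. First replace the $k$ types by a Poisson process of intensity $k$, and put $\lambda=k/M\ge1$. The $z_b$ are then independent, with $\mathbb Ez_b^2=\lambda/2$ and $\mathbb Ez_b^4=\frac34\lambda^2+\frac38\lambda$. The Paley–Zygmund inequality gives $\mathbb P(z_b^2\ge\lambda/4)\ge1/18$. By the Chernoff bound,
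$$\sigma^2:=\sum_{b\le M/2}z_b^2\ge k/288$$
except with probability $e^{-\Omega(M)}$. The process has exactly $k$ points with probability at least $1/(eM)$, so the same conclusion holds for $k$ types.

Now condition on the types and on all signs except the $\epsilon^M_{ab}$ with $a>M/2\ge b$ and their antisymmetric partners. On the $a$-th interval, for $a>M/2$, the function $F$ equals a fixed function plus $QM^{-1/2}Y_a\chi_{M,a}$, where
$$Y_a=\sum_{b\le M/2}\epsilon^M_{ab}z_b .$$
The $Y_a$ are independent and symmetric, and Paley–Zygmund gives $\mathbb P(|Y_a|\ge\sigma/2)\ge3/16$. By the triangle inequality, for at least one of the two values $\pm Y_a$ the integral of $|F|$ over the interval is at least $QM^{-1/2}|Y_a|\cdot2/(\pi M)$.

Independently for each $a>M/2$, this integral is therefore at least $Q\sigma/(\pi M^{3/2})$ with probability at least $3/32$. A second Chernoff bound proves (11).

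By Markov's inequality and the Borel–Cantelli lemma, we can fix the signs so that, for all large $M$ and all $M\le k\le M^2$, the event in (11) has probability at most $e^{-c_0M}$ over the types alone. This choice does not depend on $p$.

*Step 3: the first moment.* Put $Q=12c_0^{-3/2}$, and choose $p_1$ so that $p\le p_1$ implies $\beta\le c_0/4$. For large $k$, choose a power of two $M$ with $2\beta k/c_0\le M<4\beta k/c_0$. Then $M\le k\le M^2$. With probability at least $1-e^{-2\beta k}$, we have $\|\beta F\|_1\ge6\sqrt\beta$.

Put $W=\int_0^1e^{-\beta F(x)}dx$. Since $\int F=0$, we always have $W\ge1$, and the negative part $(\beta F)_-$ has integral $\|\beta F\|_1/2$. On the event just described,
$$W=1+\int\big(e^{-\beta F}-1+\beta F\big)\ge1+\frac12\int(\beta F)_-^2\ge1+\frac92\beta\ge e^{2\beta}.$$
Hence $\mathbb EW^{-k}\le2e^{-2\beta k}$ for all large $k$.

Let $Z_k$ count the kernels of size $k$. Since $w(x,y)+w(y,x)=2$, a $k$-set is independent with probability $e^{-\beta k(k-1)}$, whatever its types. Given these types, each outside agent independently has no edge into the set with probability $e^{-\beta k}W$. Thus
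$$\mathbb EZ_k=\binom nke^{-\beta k(k-1)}\,\mathbb E\big(1-e^{-\beta k}W\big)^{n-k}=e^{\beta k}\,\mathbb E\Big[W^{-k}\,\mathbb P\big(\mathrm{Bin}(n,e^{-\beta k}W)=k\mid W\big)\Big].$$
For all large $k$ this is at most $2e^{-\beta k}$, uniformly in $n$. For each fixed $k$ it is at most $n^k(1-e^{-\beta k})^{n-k}$, which tends to zero. By dominated convergence, $\sum_k\mathbb EZ_k\to0$, so whp $\mathbf D_n$ has no kernel. ∎
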